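# Uniform Error Bounds and Small Matrix Variables in Semidefinite Relaxations for Concave Cost Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Mizutani and Yamashita gave a convergent hierarchy of semidefinite programming (SDP) relaxations for the concave cost transportation problem with $p$ suppliers and $q$ demanders. For $3\le p\le q$, its matrix variables have size $\binom{p+\omega}{\omega-1}$ at order $\omega$. We strengthen their result in both accuracy and size. Let $\omega$ exceed an absolute multiple of $p+\log q$. For costs $\sum\mu_{ij}x_{ij}^2$ with $\mu_{ij}<0$, the relative error is $O((p+\log q)/\omega)$, independently of the supplies, demands and coefficients. For square root costs it is $O(\kappa\sqrt{(p+\log q)/\omega})$, where $\kappa$ is the ratio of the extreme coefficients, provided that the auxiliary variables have bounds of order $\sqrt{\min\{a_i,b_j\}}$. The same estimates hold for a reduced relaxation whose matrices have size at most $\omega$, whatever $p$ and $q$ are. For large $p$, the terms $p/\omega$ and $\sqrt{p/\omega}$ cannot be improved in the worst case. For quadratic costs, the order must grow like $\log q$ even when $p=4$.

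**Key words:** transportation problem, concave cost minimization, SDP relaxation, sparsity, relative error

## 1 Introduction

Consider suppliers $i=1,\dots,p$ with supplies $a_i>0$ and demanders $j=1,\dots,q$ with demands $b_j>0$, where $\sum a_i=\sum b_j$. The concave cost transportation problem (CCTP) is

$$
(\mathbf Q):\ \left|\ \begin{array}{ll}\text{Minimize}& f(x)=\sum_{i,j}f_{ij}(x_{ij})\\ \text{subject to}&\sum_jx_{ij}=a_i,\quad \sum_ix_{ij}=b_j,\quad x_{ij}\ge0.\end{array}\right.
$$

Following Mizutani and Yamashita [12], we treat quadratic costs $f_{ij}(x)=\mu_{ij}x^2$ with $\mu_{ij}<0$, and square root costs $f_{ij}(x)=\mu_{ij}\sqrt x$ with $\mu_{ij}>0$. The additive constants allowed in [12] only shift all values, so we omit them. We assume $3\le p\le q$, exchanging the two sides if necessary.

In [12], a change of variables makes $(\mathbf Q)$ suitable for the sparse SDP relaxations of Waki et al. [17]. The matrices then have size $O(p^{\omega-1})$ at a fixed order $\omega$, and the values tend to the optimum by the theorem of Grimm et al. [6]. No order is specified at which a given accuracy is reached.

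Later work gives general information on this question. Korda et al. [9] prove polynomial rates for sparse hierarchies. Their exponents deteriorate with the clique size, and their constants depend on the data and on the number of cliques, which here is about $pq$. Nie et al. [13] characterize finite convergence, and Balada Gaggioli [1] bounds the clique sizes attainable by partial sums. For dense hierarchies, optimal rates with instance-dependent constants are announced in [4]. A guarantee free of the data is known for the dense hierarchy on the knapsack problem [8]. We know of none for the CCTP.

We prove three results.

- The hierarchy of [12] has relative error $O((p+\log q)/\omega)$ for quadratic costs, with an absolute constant, once $\omega$ exceeds an absolute multiple of $p+\log q$. A square root analogue holds with a dependence on the coefficient ratio and the auxiliary bounds (Theorem 1).
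- These estimates survive when the large matrices are replaced by Hankel matrices of size at most $\omega$ (Theorem 2).
- For large $p$ the dependence on $p/\omega$ is optimal, and for quadratic costs $\log q$ cannot be removed (Theorem 3).

The proof smooths the value functions of a dynamic program, an approach related to [6, 9] and to the kernel method of [11]. The additional observation is that shipping goods translates the state of this program, and translations commute with convolution. The smoothing error is therefore paid only at the two ends of the chain of cliques.

Section 2 recalls the relaxations and states the error bounds, which are proved in Section 3. Section 4 reduces the matrix size. Section 5 gives lower bounds, and Section 6 discusses what remains open.

### 1.1 Notation and Terminology

Let $\zeta$ be the optimal value of $(\mathbf Q)$, and $\zeta(\cdot)$ that of a relaxation. The letter $C$ denotes positive absolute constants, and logarithms are to base 2. We put

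$$
\epsilon=\frac{p+\log q}{\omega},\qquad M=\binom{p+\omega}{\omega-1},\qquad W=\Big\lfloor\frac{\omega}{1000}\Big\rfloor,\qquad m=\Big\lfloor\frac{\omega-1}3\Big\rfloor .
$$

For an entire function with Taylor coefficients $F_\alpha$ at the origin, let $\|F\|_r=\sum|F_\alpha|r^{|\alpha|}$. This norm is submultiplicative. We write $[F]$ for the Taylor polynomial of degree at most $m$, so that

$$
\|F-[F]\|_2\le2^{-m}\|F\|_4. \tag{1}
$$

Trigonometric polynomials are $2\pi$-periodic in each variable. Their *degree* is the largest $|k|_1$ among their frequencies $k$. Integrals and densities on $[-\pi,\pi)^n$ refer to the uniform probability measure. SOS stands for sum of squares.

## 2 SDP Relaxations of Mizutani and Yamashita

### 2.1 Form of the Relaxations

Let $\mathcal E$ be the affine space defined by the equations of $(\mathbf Q)$. The variables $z_{ji}=\sum_{i'>i,\,j'>j}x_{i'j'}$, for $1\le i<p$ and $1\le j<q$, are affine coordinates on $\mathcal E$. The cliques are

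$$
\mathcal C_{ji}=\{z_{ji},\dots,z_{j,p-1},\,z_{j+1,1},\dots,z_{j+1,i+1}\},\qquad 1\le j\le q-2,\quad 1\le i\le p-2 .
$$

Each clique carries the constraints $0\le z_{ji}\le\delta_{ji}$ of its variables, where $\delta_{ji}>\sum_{k>i}a_k$.

Each constraint $x_{ij}\ge0$ is attached to one clique. The choice is left open in [12], and we fix it as follows. For $1<j<q$ we take $\mathcal C_{j-1,i'}$, where $i'$ is the element of $\{1,\dots,p-2\}$ nearest to $i-1$. For $j=1$ we take $\mathcal C_{11}$, and for $j=q$ we take $\mathcal C_{q-2,p-2}$.

Put $u_{ij}=\min\{a_i,b_j\}$. For square root costs, the objective is replaced by $\sum\mu_{ij}w_{ij}$. The new variable $w_{ij}$ forms a further clique with the $z$-variables occurring in $x_{ij}$. That clique carries

$$
w_{ij}^2\ge x_{ij},\qquad 0\le w_{ij}\le\gamma_{ij}.
$$

We allow any $\gamma_{ij}>\sqrt{u_{ij}}$, which includes the choice $\gamma_{ij}>\sqrt{a_i}$ of [12].

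The relaxation $(\mathbf R^\omega)$, $\omega\ge2$, minimizes the value of a linear functional $L$ on the objective, subject to

$$
L(1)=1,\qquad L(gF^2)\ge0\quad\text{whenever }\deg(gF^2)\le2\omega. \tag{2}
$$

Here $F$ is a polynomial in the variables of one clique, and $g$ is $1$ or a constraint of that clique.

The size-reduced form in [12, Section 4] deletes certain monomials of degree $\omega$ from $F$. This leaves matrices of size $M$ on the cliques $\mathcal C_{ji}$. Our upper bounds use only $\deg F\le\omega-1$, and our lower bounds satisfy all of (2). Thus $(\mathbf R^\omega)$ may denote either form. The feasible set in these variables has an interior point, so the dual SOS problems have the same values.

### 2.2 Convergence Theorem

For square root costs, let $\kappa=\max\mu_{ij}/\min\mu_{ij}$ and $\Gamma=\max\gamma_{ij}^2/u_{ij}$. One can always arrange $\Gamma=4$ by taking $\gamma_{ij}=2\sqrt{u_{ij}}$.

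**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $3\le p\le q$ and $\omega\ge C(p+\log q)$.*

*1-1. For quadratic costs,*
$$0\le\zeta-\zeta(\mathbf R^\omega)\le C\,\frac{p+\log q}{\omega}\,|\zeta| .$$

*1-2. For square root costs, if also $\omega\ge\Gamma$,*
$$0\le\zeta-\zeta(\mathbf R^\omega)\le C\kappa\sqrt{\frac{p+\log q+\Gamma}{\omega}}\;\zeta .$$

The left inequalities follow by taking $L$ to be evaluation at an optimal solution. Letting $\omega\to\infty$ recovers the convergence in Propositions 1 and 2 of [12]. The proof never uses the bounds $0\le z_{ji}\le\delta_{ji}$.

### 2.3 Loads and Their Moments

Number the arcs $e=(i,j)$ from $1$ to $pq$ in the order $(1,1),\dots,(p,1),(1,2),\dots,(p,q)$. Number the suppliers $1,\dots,p$ and the demanders $p+1,\dots,p+q$, and call them *nodes*.

Put $t_e=x_e/u_e$. Let $d_e\in[0,1]^{p+q}$ have the entries $u_e/a_i$ and $u_e/b_j$ at the two ends of $e$, and zeros elsewhere. The *load vectors* are

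$$
\ell^e=\sum_{e'\le e}t_{e'}d_{e'},\qquad \ell(t)=\ell^{pq}.
$$

The space $\mathcal E$ is given by $\ell(t)=\mathbf 1$.

The *active* coordinates of $e=(i,j)$ are $1,\dots,p,p+j$. Let $s^e$ and $\bar d_e$ be the restrictions of $\ell^{e-1}$ and $d_e$ to them. On $\mathcal E$, the other coordinates of $\ell^{e-1}$ equal $1$ before demander $j$ and $0$ after it. We write $\iota_e(s)$ for the vector obtained by completing $s\in\mathbb R^{p+1}$ with these constants.

On $\mathcal E$, the functions $s^e$ and $t_e$ are affine in the variables $z_{j-1,k}$ with $k\ge i-1$ and $z_{jk}$ with $k\le i$, omitting indices out of range. All these variables lie in the clique carrying $x_e\ge0$. Hence (2) gives

$$
L\big(F(s^e,t_e)^2\big)\ge0,\qquad L\big(t_eF(s^e,t_e)^2\big)\ge0\qquad(\deg F\le\omega-1). \tag{3}
$$

These conditions already bound the moments at the scale of each individual node. Mixed moments are controlled by pure powers, as in [10].

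**Lemma 1.** *If $L(1)=1$ and (3) holds for all $e$, then $|L((s^e)^\alpha t_e^k)|\le2^{k+1}$ for $|\alpha|+k\le2\omega-2$.*

*Proof.* Fix a node $v$ and $1\le n\le\omega-1$, and let
$$\Phi_\pm(y)=\frac n2\int_0^y(\xi^n\pm\xi^{n-1})^2\,d\xi.$$
If $v$ is an end of $e$, then

$$
\Phi_\pm(\ell^e_v)-\Phi_\pm(\ell^{e-1}_v)=d_{e,v}\,t_e\int_0^1\Phi_\pm'(\ell_v^{e-1}+\xi d_{e,v}t_e)\,d\xi .
$$

For other arcs the difference is zero. By (3), $L(\Phi_\pm(\ell_v^e))$ is nondecreasing in $e$, from $0$ to $\Phi_\pm(1)\le2$. Since $\Phi_+-\Phi_-=y^{2n}$, we obtain $L((\ell^e_v)^{2n})\le2$.

Now fix $e$ and choose an end $v$ with $d_{e,v}=1$. Let $y=(s^e,\ell^e_v)$. By Hurwitz's theorem [7], for $|\beta|=n$ the form $\sum_i(\beta_i/n)y_i^{2n}-y^{2\beta}$ is an SOS. Thus $L(y^{2\beta})\le2$. The Cauchy–Schwarz inequality gives $|L(y^\beta)|\le2$ for $|\beta|\le2\omega-2$. Expanding $t_e=\ell^e_v-\ell^{e-1}_v$ finishes the proof. ■

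## 3 Error Bounds for CCTPs

### 3.1 Smoothing Kernels

The first lemma is proved in the Appendix.

**Lemma 2.** *Let $W\ge20(p+\log q)$. There are real trigonometric polynomials $\psi_1$ in $p$ variables and $\psi_2$ in one variable, of degree at most $W$ and mean square $1$, with the following property. A random vector $\theta\in[-\pi,\pi)^{p+q}$ with density $\psi_1(\theta_1,\dots,\theta_p)^2\prod_j\psi_2(\theta_{p+j})^2$ satisfies*

$$
\mathbb E|\theta|_\infty+\mathbb E\,\#\{v:|\theta_v|\ge1\}\le C\epsilon .
$$

Put $\psi(s)=\psi_1(s_1,\dots,s_p)\psi_2(s_{p+1})$. Encoding an integer $k_i$ by $2k_i$ or $2|k_i|-1$, according to its sign, shows that

$$
\#\{k\in\mathbb Z^{p+1}:|k|_1\le D\}\le\binom{p+1+2D}{p+1}. \tag{4}
$$

The next lemma is the standard construction of a lattice rule [15].

**Lemma 3.** *There is a family $\mathcal T$ of at most $2M$ points such that every trigonometric polynomial in $p+1$ variables of degree at most $8W$ has mean equal to its average over $\mathcal T$.*

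*Proof.* Let $\Lambda$ be the set in (4) with $D=8W$, so $|\Lambda|\le M$. Take a prime $Q$ with $|\Lambda|<Q\le2|\Lambda|$. Choose $g_1,\dots,g_{p+1}$ successively so that $k\cdot g\not\equiv0\pmod Q$ for all nonzero $k\in\Lambda$. This is possible because each $k$ excludes one residue, at its last nonzero coordinate. The points $2\pi ng/Q$, $0\le n<Q$, have the required property. ■

If $W<20(p+\log q)$, we use $\psi=1$ and $\mathcal T=\{0\}$ instead. For $\tau\in\mathcal T$, let $\psi_\tau(s)=[\psi(\tau-s)]$, the expansion being taken in $s$. These polynomials depend only on $p$, $q$ and $\omega$.

Consider the space of functions on $\mathcal E$ spanned by all $F(s^e,t_e)$ with $\deg F\le\omega$. A linear functional $L$ on this space is *admissible* if, for every arc $e$,

- (A1) $L(1)=1$;
- (A2) $|L((s^e)^\alpha t_e^k)|\le2^{k+1}$ for $|\alpha|+k\le\omega$;
- (A3) $L(\psi_\tau(s^e)^2h(t_e))\ge0$ for all $\tau\in\mathcal T$ and all polynomials $h\ge0$ on $[0,\infty)$ of degree at most $m+1$.

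Such an $h$ has the form $\sigma_0+t\sigma_1$, where $\sigma_0,\sigma_1$ are SOS and both terms have degree at most $m+1$. By (3) and Lemma 1, every feasible $L$ of $(\mathbf R^\omega)$ is admissible. Note that (A2) implies

$$
|L(F(s^e,t_e))|\le2\|F\|_2\qquad(\deg F\le\omega). \tag{5}
$$

### 3.2 Separable Inequalities

We show that an admissible functional nearly satisfies any separable inequality that is stable under violations of the supply and demand equations.

**Proposition 1.** *Let $\omega\ge C(p+\log q)$ with $C$ sufficiently large. Let $\lambda>0$ and $B=2^{\omega/10}\lambda$. Let $h_e$ be univariate polynomials of degree at most $m+1$ with $h_e(0)=0$, $\|h_e\|_2\le B$, and $h_e\ge-B$ on $[0,\infty)$. Suppose that*

$$
\sum_eh_e(t_e)+\lambda|\ell(t)-\mathbf 1|_\infty\ge\eta\qquad\text{for all }t\in\mathbb R_+^{pq}. \tag{6}
$$

*Then every admissible $L$ satisfies $\sum_eL(h_e(t_e))\ge\eta-C\lambda\epsilon$.*

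*Proof.* Put $c_e(t)=h_e(t)+\lambda|d_e|_1t$ and $A=20pqB$. Then $\|c_e\|_2\le A$, and

$$
\sum_eL(c_e(t_e))=\sum_eL(h_e(t_e))+\lambda(p+q). \tag{7}
$$

*Step 1: periodic value functions.* Define $V_0(y)=\lambda(\sum_vy_v+|y|_\infty)$ on $[-\pi,\pi)^{p+q}$, and extend it periodically. Let

$$
V_e(y)=\inf\{V_{e-1}(y-td_e)+c_e(t):t\ge0\text{ rational}\}.
$$

These functions are periodic and Borel measurable, and $|V_e|\le A$. We claim that

$$
V_{pq}(y)\ge\eta+\lambda\Big(\sum_vy_v-|y-\mathbf 1|_\infty\Big)\qquad\text{on }[-\pi,\pi)^{p+q}. \tag{8}
$$

Given $t\ge0$, write $y'+\ell(t)=y+2\pi k$ with $y'\in[-\pi,\pi)^{p+q}$ and $k$ integral. Since $\ell(t)\ge0$, we have $k\ge0$. By (6),

$$
V_0(y')+\sum_ec_e(t_e)\ge\eta+\lambda\Big(\sum_vy_v+2\pi|k|_1+|y'|_\infty-|\ell(t)-\mathbf 1|_\infty\Big).
$$

Also $|\ell(t)-\mathbf 1|_\infty\le|y-\mathbf 1|_\infty+|y'|_\infty+2\pi|k|_1$. This proves (8).

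*Step 2: smoothing.* Let $\theta,\theta'$ be independent copies of the vector in Lemma 2. Put $\vartheta=\theta+\theta'$ and $U_e(y)=\mathbb EV_e(y+\vartheta)$.

Let $\nu$ count the coordinates with $|\vartheta_v|\ge2$. Reducing $\vartheta$ or $\mathbf 1+\vartheta$ to $[-\pi,\pi)^{p+q}$ changes at most $\nu$ coordinates, each by $2\pi$. Hence (8) gives

$$
V_{pq}(\mathbf 1+\vartheta)-V_0(\vartheta)\ge\eta+\lambda\big(p+q-2|\vartheta|_\infty-8\pi\nu\big).
$$

Taking expectations and using Lemma 2, we get

$$
U_{pq}(\mathbf 1)-U_0(0)\ge\eta+\lambda(p+q)-C\lambda\epsilon. \tag{9}
$$

*Step 3: one arc.* Let $F_e=U_{e-1}\circ\iota_e$ and $G_e=U_e\circ\iota_e$. Let $\vartheta_e$ be the sum of $\theta$ and the inactive part of $\theta'$, and put

$$
H(\tau,t)=\mathbb EV_{e-1}(\iota_e(\tau)+\vartheta_e)-\mathbb EV_e(\iota_e(\tau+t\bar d_e)+\vartheta_e).
$$

The functions $F_e$, $G_e$ and the two expectations are trigonometric polynomials of degree at most $4W$ in their $p+1$ arguments, bounded by $A$. The definition of $V_e$ and continuity give $H(\tau,t)+c_e(t)\ge0$ for all $t\ge0$. Integrating over the active part of $\theta'$ and applying Lemma 3 yields the exact identity

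$$
F_e(s)-G_e(s+t\bar d_e)+c_e(t)=\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\psi(\tau-s)^2\big(H(\tau,t)+c_e(t)\big). \tag{10}
$$

We now pass to polynomials. By (4) and $p+1\le W$, a trigonometric polynomial of degree at most $D$ has at most $2^{W+2D}$ terms. Moreover, $\|\exp(\mathrm ik\cdot s)\|_4\le2^{6|k|_1}$ and $|k\cdot\bar d_e|\le|k|_1$. Therefore

$$
\|\psi(\tau-\cdot)\|_4\le2^{17W},\qquad \|F_e\|_4,\ \|G_e\|_4,\ \tfrac12\|H(\tau,\cdot)\|_4\le2^{33W}A,\qquad\|G_e(s+t\bar d_e)\|_4\le2^{57W}A .
$$

Likewise $|\partial_t^{m+1}H|\le2^{9W}A(4W)^{m+1}$. By Taylor's theorem,

$$
H_\tau(t)=[H(\tau,\cdot)](t)+2^{9W}A\,\frac{(4Wt)^{m+1}}{(m+1)!}
$$

is at least $H(\tau,t)$ for $t\ge0$. So (A3) applies to $H_\tau+c_e$. By (1) and $(8W)^{m+1}/(m+1)!\le2^{24W-m}$, we have
$$\|H_\tau-H(\tau,\cdot)\|_2\le C2^{33W-m}A.$$

In (10), replace $F_e,G_e,\psi(\tau-\cdot),H$ by $[F_e],[G_e],\psi_\tau,H_\tau$. The two sides become polynomials of degree at most $3m+1\le\omega$. By (1) and submultiplicativity, their difference has $\|\cdot\|_2$-norm at most $C2^{67W-m}A$. This is at most $CE$, where
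$$E=pq\,2^{-\omega/7}\lambda.$$
From (5) and (A3) we conclude that

$$
L\big([G_e](s^e+t_e\bar d_e)\big)\le L\big([F_e](s^e)\big)+L(c_e(t_e))+CE. \tag{11}
$$

*Step 4: summation.* If $e$ and $e+1$ have the same demander, the left side of (11) equals $L([F_{e+1}](s^{e+1}))$.

Otherwise $s^e+t_e\bar d_e=(y,1)$ and $s^{e+1}=(y,0)$ on $\mathcal E$, where $y$ lists the supplier loads. In this case $G_e(\cdot,1)=F_{e+1}(\cdot,0)$. Setting a variable to $0$ or $1$ does not increase $\|\cdot\|_2$. By (1) and (5), the two values therefore differ by at most $CE$.

At the ends, $[F_1](s^1)=U_0(0)$, and the last left side is $[G_{pq}](\mathbf 1)\ge U_{pq}(\mathbf 1)-CE$. Summing (11) gives

$$
U_{pq}(\mathbf 1)-U_0(0)\le\sum_eL(c_e(t_e))+CpqE .
$$

Our assumption on $\omega$ makes $pqE\le C\lambda/\omega$. Combining this with (7) and (9) proves the proposition. ■

### 3.3 Proof of Theorem 1

We use two elementary facts. A nonnegative flow with all loads at most $1$ can be increased to a feasible flow, because its residual supplies and demands have equal totals. Also, the support of a vertex of a transportation polytope is a forest.

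#### 3.3.1 Case: Quadratic Concave Function

Put $Z=|\zeta|$ and $\beta_e=|\mu_e|u_e^2$. By the first fact, $\sum\beta_et_e^2\le Z$ whenever $t\ge0$ and $\ell(t)\le\mathbf 1$. In particular, $\beta_e\le Z$. The next proof uses random sampling with alteration, a standard method for packing problems [2].

**Lemma 4.** *If $t\in[0,4]^{pq}$ and $\ell(t)\le\rho\mathbf 1$ with $\rho\ge1$, then $\sum\beta_et_e^2\le(1+37(\rho-1))Z$.*

*Proof.* Dividing $t$ by $\rho$ gives the bound $\rho^2Z$.

For a second bound, keep each arc independently with probability $1/\rho$. Let $Y_e$ be the total load that the other kept arcs place on the two ends of $e$, so $\mathbb EY_e\le2$. Give each kept arc the value $t_e/(4+Y_e)$ and all others the value $0$. The resulting loads are at most $1$. Jensen's inequality gives $Z\ge\sum\beta_et_e^2/(36\rho)$.

Finally, $\min\{\rho^2,36\rho\}\le1+37(\rho-1)$. ■

Let $h_e(t)=-\beta_et^2(1-(t/4)^W)$. This polynomial is at least $-\beta_et^2$ on $[0,4]$ and is nonnegative for $t\ge4$. Also $\|h_e\|_2\le8Z$.

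Given $t\ge0$, delete its entries exceeding $4$ and apply Lemma 4 with $\rho=1+|\ell(t)-\mathbf 1|_\infty$. This proves (6) with $\eta=\zeta$ and $\lambda=37Z$. By (A2) and Proposition 1, every admissible $L$ satisfies

$$
L(f)\ge\sum_eL(h_e(t_e))-8pq\,2^{-W}Z\ge\zeta-C\epsilon Z. \tag{12}
$$

This proves Theorem 1-1.

#### 3.3.2 Case: Square Root Concave Function

Let $n$ be the largest odd integer not exceeding $\max\{W,1\}$. Truncate the binomial series of $\sqrt y$ as

$$
r(y)=\sum_{k=1}^n\left|\binom{1/2}{k}\right|\big(1-(1-y)^k\big).
$$

The omitted coefficients sum to $\binom{2n}n4^{-n}\le n^{-1/2}$. Thus $r(0)=0$, $\|r\|_2\le3^n$, and on $[0,1]$ the function $r$ is concave with

$$
\sqrt y-n^{-1/2}\le r(y)\le\sqrt y. \tag{13}
$$

Moreover, $r'>0$ on $\mathbb R$. For $y\le1$ this is clear term by term. For $y>1$, $r'$ is the Taylor polynomial at $1$ of $\frac12y^{-1/2}$, of even degree $n-1$. Its Lagrange remainder is negative, so $r'(y)>\frac12y^{-1/2}$.

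Define

$$
h_e(t)=\mu_e\gamma_e\,r(u_et/\gamma_e^2). \tag{14}
$$

**Lemma 5.** *For $\omega\ge2$, every feasible $L$ of $(\mathbf R^\omega)$ satisfies $\mu_eL(w_e)\ge L(h_e(t_e))$.*

*Proof.* Put $y=w_e/\gamma_e$ and $\xi=x_e/\gamma_e^2$. By (13) and the Markov–Lukács theorem, $y-r(y^2)=y\sigma_1+(1-y)\sigma_2$ with SOS $\sigma_1,\sigma_2$ of degree at most $2n$. Also

$$
r(y^2)-r(\xi)=(y^2-\xi)\int_0^1r'\big(\xi+\tau(y^2-\xi)\big)\,d\tau .
$$

Since $r'$ is an SOS, the integrand is an SOS of degree at most $2n-2$. As $n\le\omega-1$, applying (2) to both identities gives $L(y)\ge L(r(\xi))$. ■

Now assume the hypotheses of Theorem 1-2, and put
$$\Xi=(\max\mu_e)\Big(\sum_i\sqrt{a_i}+\sum_j\sqrt{b_j}\Big).$$
Subadditivity of the square root gives $\Xi\le2\kappa\zeta$. The arcs of a forest $\mathcal F$ can be assigned to distinct ends, so

$$
\sum_{e\in\mathcal F}\mu_e\sqrt{u_e}\le\Xi. \tag{15}
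$$

Write $h(t)=\sum h_e(t_e)$. This function is concave on the feasible set, so its minimum there is attained at a vertex. By (13) and (15), that minimum is at least $\zeta-\sqrt{\Gamma/n}\,\Xi$.

Take any $t\ge0$ and let $\delta=|\ell(t)-\mathbf 1|_\infty$. The flow $t'=t/(1+\delta)$ has loads in $[1-2\delta,1]$. Complete it by a vertex $t''$ of the residual transportation polytope. Then $t''$ is supported on a forest and $t''_e\le2\delta$. Subadditivity and monotonicity of the $h_e$, together with (13) and (15), give

$$
\zeta-\sqrt{\Gamma/n}\,\Xi\le h(t'+t'')\le h(t)+\sqrt{2\delta}\,\Xi\le h(t)+\big(\sqrt\epsilon+\delta/\sqrt\epsilon\big)\Xi .
$$

This is (6) with $\lambda=\Xi/\sqrt\epsilon$ and $\eta=\zeta-(\sqrt{\Gamma/n}+\sqrt\epsilon)\Xi$. We have $h_e\ge0$ on $[0,\infty)$ and $\|h_e\|_2\le\sqrt\omega\,3^W\Xi\le2^{\omega/10}\lambda$. Proposition 1 now shows that every admissible $L$ satisfies

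$$
\sum_eL(h_e(t_e))\ge\zeta-C\kappa\sqrt{\epsilon+\Gamma/\omega}\;\zeta. \tag{16}
$$

Together with Lemma 5, this proves Theorem 1-2. ■

## 4 Reducing the Size of the SDP Relaxations

### 4.1 Relaxations with Hankel Matrices

Inequalities (12) and (16) need only admissibility. Let $(\mathbf S^\omega)$ be the following problem over all admissible $L$. For quadratic costs it minimizes $L(f)$. For square root costs it minimizes $\sum L(h_e(t_e))$, with $h_e$ as in (14).

**Theorem 2.** *Let $3\le p\le q$ and $\omega\ge2$.*

*2-1. $(\mathbf S^\omega)$ is an SDP whose matrices have size at most $\omega$. Besides $L(1)=1$, it has at most $4M$ matrix inequalities and $2\binom{p+\omega+2}{\omega}$ linear inequalities per arc.*

*2-2. $\zeta(\mathbf S^\omega)\le\zeta(\mathbf R^\omega)\le\zeta$.*

*2-3. Both estimates of Theorem 1 hold for $\zeta(\mathbf S^\omega)$ under the same hypotheses.*

*Proof.* Condition (A3) says that, for each $e$ and $\tau$, the Hankel matrices

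$$
\Big(L\big(\psi_\tau(s^e)^2t_e^{k+l}\big)\Big)_{0\le k,l\le(m+1)/2},\qquad\Big(L\big(\psi_\tau(s^e)^2t_e^{k+l+1}\big)\Big)_{0\le k,l\le m/2}
$$

are positive semidefinite. Lemma 3 and a count of the monomials in (A2) give 2-1. Feasible functionals of $(\mathbf R^\omega)$ are admissible, so Lemma 5 gives 2-2. Finally, 2-3 is (12) and (16). ■

### 4.2 Comparison with Earlier Relaxations

For $\omega\ge p$, the constraints of $(\mathbf S^\omega)$ have $O(\omega^2M)$ entries per arc. A single matrix on a clique $\mathcal C_{ji}$ in $(\mathbf R^\omega)$ already has $M^2$ entries.

For quadratic costs, Theorem 1 gives relative error $\varepsilon\in(0,1)$ at order $\lceil C(p+\log q)/\varepsilon\rceil$. At this order,

$$
M\le(C/\varepsilon)^{p+1}\Big(1+\frac{\log q}p\Big)^{p+1}.
$$

For fixed $p$, both relaxations therefore have size $q\,(\varepsilon^{-1}\log q)^{O(1)}$. For fixed $\varepsilon$, their size is polynomial in $q$ as long as $p=O(\log q)$.

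Small matrices alone are not new. The Sparse-BSOS hierarchy [18] converges with matrices of fixed size, and Bienstock and Muñoz [3] approximate problems of bounded treewidth by linear programs, with a scaled tolerance in the constraints. Theorem 2 adds a uniform relative bound on the exact value $\zeta$.

## 5 Lower Bounds

The instances below depend on $\omega$. By Theorem 2-2, the bounds also apply to $(\mathbf S^\omega)$.

**Theorem 3.** *There are absolute constants $c,C,p_0>0$ with the following properties.*

*3-1. For all $p\ge p_0$ and $\omega\ge p$, there are supplies and demands with $p\le q\le Cp\log(2\omega/p)$ such that*
$$\zeta-\zeta(\mathbf R^\omega)\ge c\,(p/\omega)\,|\zeta|$$
*for some quadratic costs, and*
$$\zeta-\zeta(\mathbf R^\omega)\ge c\sqrt{p/\omega}\;\zeta$$
*for some square root costs with $\kappa=2$ and any allowed $\gamma_{ij}$.*

*3-2. For every $\omega\ge2$, there is a quadratic instance with $p=4$ and $q=2\cdot10^{4\omega}+5$ such that $\zeta-\zeta(\mathbf R^\omega)\ge|\zeta|$.*

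In 3-1 we have $\log q=O(p)$ whenever $\omega\le2^{2^p}$. For large $p$ and $Cp\le\omega\le2^{2^p}$, these instances therefore attain both bounds of Theorem 1, with $\Gamma=4$, up to absolute constants.

### 5.1 Dependence on the Order and the Number of Suppliers

We reduce from parity equations, in the manner of [16], using the following result.

**Theorem 4** (Grigoriev [5], Schoenebeck [14]). *There are $\Delta\in\mathbb N$ and $c_0>0$ such that the following holds for large $n$. Choose $\Delta n$ independent random equations modulo 2, each involving three of the bits $\sigma_1,\dots,\sigma_n$. With probability at least $0.9$:*

- *every assignment violates at least one third of the equations;*
- *there is a linear functional $\tilde{\mathbb E}$ on functions on $\{0,1\}^n$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}G^2\ge0$ for $\deg G\le c_0n$, which vanishes on the indicator of violation of each equation.*

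The functional $\tilde{\mathbb E}$ then vanishes on every function of an equation's three bits that is zero when the equation holds. Indeed, the indicators of the four violating patterns are squares of degree 3, and their values sum to zero.

An equation shares a variable with at most $9\Delta$ others on average. Delete those sharing a variable with at least $D=108\Delta$ others. By two applications of Markov's inequality, at most one sixth are deleted, with probability at least $1/2$. We may therefore fix a system in which every variable occurs at most $D$ times, every assignment violates at least $n/6$ equations, and $\tilde{\mathbb E}$ exists.

*Proof of Theorem 3-1.* Take $n=\lfloor(p-1)/(\Delta+1)\rfloor$. Let $N$ be the least power of two with $N\ge\max\{2,12\omega/(c_0n)\}$. Then $N=\Theta(\omega/p)$.

*The instance.* Give each variable and each equation a supplier. Add variables occurring in no equation until there are $p-1$ suppliers, which we call *ordinary*. The last supplier is the *reserve*.

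Let $\deg v$ be the degree of $v$ in the variable–equation incidence graph. For a variable, put $m_v=\max\{\deg v,1\}$ and $\rho_v=0$. For an equation, put $m_v=2$ and let $\rho_v\in\{0,1\}$ be its right-hand side. Set
$$a_v=(\deg v+1)Nm_v+\rho_v.$$

A *batch* for $v$ consists of demanders with demands $m_v,2m_v,4m_v,\dots,Nm_v$. Their *preferred* suppliers are $v$ and the reserve. The subset sums of a batch are all multiples of $m_v$ in $[0,2Nm_v)$.

The demanders are arranged in *stages*. Each incidence $vv'$ has a stage consisting of a unit demander, with preferred suppliers $v$ and $v'$, followed by a batch for $v$ and a batch for $v'$. After these, each ordinary supplier has a stage consisting of one final batch. The reserve has the remaining supply, which is a positive integer. Clearly $p\le q=O(p\log N)$.

For quadratic costs, take $\mu_{ij}=-1/b_j$ on preferred arcs and $-1/(2b_j)$ elsewhere. For square root costs, take $\mu_{ij}=1$ on preferred arcs and $2$ elsewhere.

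Call a demander *regular* in a flow if it is served entirely by one preferred supplier. It then costs $-b_j$ or $\sqrt{b_j}$, respectively. Let $\zeta_0$ be the sum of these ideal costs. In the quadratic case $|\zeta|\le\sum b_j=O(pN)$. In the square root case (15) gives $\zeta=O(p\sqrt N)$. It suffices to prove

$$
\zeta(\mathbf R^\omega)\le\zeta_0\le\zeta-\frac n{72D}. \tag{17}
$$

*The optimal value.* Take an optimal vertex, which is integral. An irregular demander served by $k_j$ suppliers exceeds its ideal cost by at least $k_j/4$. This is immediate for $k_j=1$. For $k_j\ge2$, use $\sum_ix_{ij}^2\le b_j(b_j-k_j+1)$ in the quadratic case. In the square root case, use $\sqrt x+\sqrt y-\sqrt{x+y}>1/2$ for $x,y\ge1$.

Call an ordinary supplier *spoiled* if it serves an irregular demander or is preferred by an irregular unit demander. There are at most $12(\zeta-\zeta_0)$ spoiled suppliers.

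An unspoiled $v$ serves a number of unit demanders congruent to $\rho_v$ modulo $m_v$. An unspoiled variable thus serves all of its unit demanders or none. Set its bit to $1$ exactly when it serves none. An equation is then satisfied if it and its three variables are unspoiled. Hence $12D(\zeta-\zeta_0)\ge n/6$, which is the right inequality of (17).

*A random flow.* Fix an assignment $\sigma$. The unit demander of an incidence is served by the equation if the variable's bit is $1$, and by the variable otherwise.

For $1\le h\le\deg v$, let $X_{v,h}$ be a sum of $N$ independent uniform elements of $\{0,\dots,m_v-1\}$, conditioned on its residue modulo $m_v$. The prescribed residue is the number of unit demanders that $v$ serves before its $h$th batch. These variables are independent given $\sigma$. Any $N-1$ of the summands remain independent and uniform under the conditioning. The moments of $X_{v,h}$ of degree below $N$ therefore do not depend on $\sigma$.

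Let $v$ serve a subset of its $h$th batch so that its cumulative shipment becomes $hNm_v+X_{v,h}$. The required amount is a multiple of $m_v$ in $[0,2Nm_v)$, so this is possible. The reserve serves the rest of the batch.

In its final batch, $v$ ships its remaining supply, which is nonnegative and at most the total demand of the batch. It serves a subset if this amount is divisible by $m_v$. Divisibility fails only for an equation violated by $\sigma$. In that case every demander of the batch is split proportionally between $v$ and the reserve.

The resulting flow is always feasible. Given $\sigma$, its ordinary rows are independent, and the law of each depends on at most three bits. Put $w_e=\sqrt{x_e}$ and define

$$
L(F)=\tilde{\mathbb E}\big(\mathbb E[F\mid\sigma]\big).
$$

The conditional expected cost is $\zeta_0$ plus one term per equation. That term depends on the equation's three bits and vanishes when it holds. Hence $L$ has objective value $\zeta_0$.

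*Feasibility of $L$.* Every $x_e$, including those of the reserve, is a function of one ordinary row. Moreover,
$$\delta_{ji}-z_{ji}=\Big(\delta_{ji}-\sum_{k>i}a_k\Big)+\sum_{k>i,\,j'\le j}x_{kj'}.$$
Thus every constraint is a sum of nonnegative functions of single ordinary rows. It suffices to prove $L(gF^2)\ge0$ for such a function $g$ and a clique polynomial $F$ of degree at most $\omega$.

For some $j$, the clique consists of variables $z_{j-1,\cdot}$, $z_{j,\cdot}$ and $w_{\cdot j}$. Let $\mathcal A$ contain the row of $g$ and the at most two ordinary suppliers of the stage containing $j$. For ordinary $v\notin\mathcal A$, let $Y_v$ be its cumulative shipment before this stage. Its moments of degree below $N$ do not depend on $\sigma$. We can write

$$
F=\sum_{|\alpha|\le\omega}F_\alpha\prod_{v\notin\mathcal A}Y_v^{\alpha_v},
$$

where the $F_\alpha$ are functions of the rows in $\mathcal A$.

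Choose vectors $y_\alpha(\sigma)$ with Gram matrix $(\mathbb E[gF_\alpha F_\beta\mid\sigma])$, depending on at most nine bits. For each $v\notin\mathcal A$, choose vectors $y_{v,0}(\sigma),\dots,y_{v,\omega}(\sigma)$ with Gram matrix $(\mathbb E[Y_v^{k+l}\mid\sigma])$, depending on at most three bits.

The vectors $y_{v,k}$ with $k<N/2$ have a Gram matrix independent of $\sigma$. After an orthogonal transformation for each value of those three bits, we may assume that these vectors are constant. Conditional independence gives

$$
\mathbb E[gF^2\mid\sigma]=\Big|\sum_\alpha y_\alpha(\sigma)\otimes\bigotimes_{v\notin\mathcal A}y_{v,\alpha_v}(\sigma)\Big|_2^2 .
$$

Each $\alpha$ has at most $2\omega/N$ entries that are at least $N/2$. Each summand thus depends on at most $9+6\omega/N\le c_0n$ bits, provided $p_0$ is large. The right side is an SOS of polynomials of degree at most $c_0n$ in $\sigma$. Hence $L(gF^2)\ge0$, and (17) follows. ■

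### 5.2 Dependence on the Number of Demanders

*Proof of Theorem 3-2.* Let $n=10^{4\omega}$ and $q=2n+5$. Take $b_j=1$, $a_1=a_2=a_3=(2n+1)/3$ and $a_4=4$. Put $\mu_{4j}=-1$, and $\mu_{ij}=-1/q$ for $i\le3$. Since $x_{ij}^2\le x_{ij}$ on the feasible set, $\zeta\ge-5$.

In the flow $x^0$, the first three suppliers share each of the first $2n+1$ demanders equally, and supplier 4 serves the last four. We modify it in two ways.

- For $|\theta|\le1/6$, obtain the feasible flow $x^\theta$ as follows. For every even $j\le2n$, move $\theta$ from $x_{1j}$ to $x_{3j}$, and move $\theta$ from $x_{3,j+1}$ to $x_{1,j+1}$.
- For even $j\le2n$, obtain $x^{(j)}\in\mathcal E$ by moving $4$ from $x_{1j}$ to $x_{4j}$ and giving the last four demanders to supplier 1.

With $\theta$ uniform on $[-1/6,1/6]$, let

$$
L(F)=\frac12\,\mathbb EF(x^\theta)+\frac1{2n}\sum_jF(x^{(j)}).
$$

Row 4 alone shows that $L(f)\le-(4+16)/2=-10$.

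The only constraint violated by $x^{(j)}$ is $x_{1j}\ge0$; the bounds on $z$ hold because $z$ does not involve row 1. This constraint is attached to $\mathcal C_{j-1,1}$. In the coordinates of that clique, $x^{(j)}$ lies on the line $\theta\mapsto x^\theta$, at $\theta=4$.

A clique polynomial $F$ of degree below $\omega$ restricts on this line to a polynomial $G(\theta)$, and

$$
L(x_{1j}F^2)\ge\frac1{12}\,\mathbb EG(\theta)^2-\frac2n\,G(4)^2 .
$$

Expand $G$ in the Legendre polynomials $P_k(6\theta)$. The Cauchy–Schwarz inequality and $P_k(24)\le48^k$ give
$$G(4)^2\le\omega^248^{2\omega-2}\,\mathbb EG^2\le\frac n{24}\,\mathbb EG^2.$$
Thus $L$ is feasible, and $\zeta(\mathbf R^\omega)\le-10\le2\zeta$. ■

## 6 Concluding Remarks

The results concern optimal values; we have not analyzed the flow given by the first-order moments. Our constants are large, and the Hankel matrices depend densely on the moments, so we claim no practical speedup.

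Theorem 3-2 shows that order $\Omega(\log q)$ is necessary for constant accuracy. It does not determine the joint dependence on $q$ and $\omega$ when $\log q$ is much larger than $p$. For square root costs, we do not know the best dependence on $\kappa$ and $\Gamma$.

## Appendix: Proof of Lemma 2

Here $\|\cdot\|$ is the $L^2$ norm for functions and the $\ell^2$ norm for Fourier coefficients.

*The supplier kernel.* Let $N=\lfloor W/2\rfloor$ and $\delta=2p/N<1$. Let $\phi$ be the multiple of $\max\{0,1-|\theta|/\delta\}$ with $\|\phi\|=1$, so that $\|\phi'\|=\sqrt3/\delta$. Put $\Phi(\theta)=\prod_{i\le p}\phi(\theta_i)$.

Regard $|\hat\Phi(k)|^2$ as a probability distribution on $\mathbb Z^p$. The $k_i$ are independent, with $\mathbb Ek_i^2=3/\delta^2$ and $\mathbb E|k_i|\le N/p$. Let

$$
\chi(k)=\min\{1,\max\{0,|k|_1-N\}/N\},
$$

and define the real function $R$ by $\hat R=\chi\hat\Phi$. Then $\Phi-R$ is a trigonometric polynomial of degree at most $W$, and

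$$
\|R\|^2\le\frac{\operatorname{Var}|k|_1}{N^2}\le\frac3{4p}\le\frac14 .
$$

Set $\psi_1=(\Phi-R)/\|\Phi-R\|$. Outside $[-\delta,\delta]^p$ we have $\psi_1^2\le4R^2$.

Let $D(\theta)=\exp(\mathrm i\theta)-1$ and $D_i=D(\theta_i)$. Multiplication by $\exp(\mathrm i\theta_i)$ shifts frequencies by one step, and such a shift changes $\chi$ by at most $1/N$. Therefore
$$\|D_iR\|\le\|\chi\,\widehat{D_i\Phi}\|+1/N.$$
Also,
$$N\chi(k)\le|k_i|+\Big|\sum_{l\ne i}(|k_l|-\mathbb E|k_l|)\Big|.$$
Using $\|D\phi\|\le\delta$ and $\|(D\phi)'\|\le1+\sqrt3$, we obtain

$$
N\|D_iR\|\le\|(D\phi)'\|+\|D\phi\|\frac{\sqrt{3p}}\delta+1\le2+\sqrt3+\sqrt{3p}\le4\sqrt p .
$$

Since $|\theta_i|\le\frac\pi2|D_i|$, it follows that $\int|\theta|_2^2R^2\le\pi^2\delta^2$. Under the density $\psi_1^2$, therefore,

$$
\mathbb E\big[|\theta|_2^2\,;\ |\theta|_\infty>\delta\big]\le4\pi^2\delta^2 .
$$

Hence $\mathbb E|\theta|_\infty\le(1+2\pi)\delta$ and $\mathbb E\#\{i:|\theta_i|\ge1\}\le4\pi^2\delta^2$. Both are at most $Cp/W$.

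*The demander kernel.* We use a classical generalized Jackson kernel. Let $r=\lceil\log q\rceil\ge2$ and $n=\lfloor W/(r+1)\rfloor\ge20$. Let $\mathcal D(\theta)=\sum_{|k|\le n}\cos k\theta$, and put $\psi_2=\mathcal D^{r+1}/\|\mathcal D^{r+1}\|$.

We have $|\mathcal D(\theta)|\le\pi/|\theta|$ and $\|\mathcal D\|^2=2n+1$, while $\mathcal D\ge n$ on $[-1/n,1/n]$. Under the density $\psi_2^2$,

$$
\mathbb E\theta^{2r}\le\frac{\pi^{2r}(2n+1)}{n^{2r+2}/(\pi n)}\le3\pi\Big(\frac\pi n\Big)^{2r}.
$$

Since $q\le2^r$, the $q$ demander coordinates satisfy $\mathbb E\sum_j\theta_{p+j}^{2r}\le(8/n)^{2r}$. So $\mathbb E\max_j|\theta_{p+j}|$ and $\mathbb E\#\{j:|\theta_{p+j}|\ge1\}$ are both at most $8/n\le C(\log q)/W$. Adding the estimates for the two kernels proves the lemma. ■
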